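# Sharp Eigenvalue Bounds for Three-Term Conjugate Gradient Matrices with Positive Semidefinite Symmetric Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term Liu-Storey directions of Rahpeymaii and Rostami have the form $-Qg$, where $Q$ is a non-symmetric rank-two update of the identity. We ask how far one such matrix can raise the small eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of a positive definite Hessian $H$ of order $n\ge3$. If the symmetric part of $Q$ is positive semidefinite, we prove that $QH$ has an eigenvalue with real part at most $\frac94\lambda_3$. The hypothesis cannot be dropped. When the update vectors are unrestricted, $\frac94$ is the best dimension-free constant, and we find the best constant for each $n\ge5$. More generally, suppose that $Q$ has positive semidefinite symmetric part and agrees with the identity, as a bilinear form, on a subspace of codimension $r$. Then the $j$th smallest real part is at most $4\lambda_{j+3r-1}$, and $4$ is optimal in this class. When the update is skew-symmetric of rank two, we describe all possible spectra of $QH$.

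**Keywords.** Conjugate gradient methods, Eigenvalue analysis, Interlacing, Non-symmetric preconditioning, Inverse eigenvalue problem.

**MSC.** 15A18; 15A42; 65F08; 65K05.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, with $n\ge3$. A line search method for the problem $\min f(x)$ generates points $x_{k+1}:=x_k+\alpha_kd_k$. Write $g_k:=\nabla f(x_k)$ and $y_{k-1}:=g_k-g_{k-1}$. Rahpeymaii and Rostami [10] studied the directions $d_0:=-g_0$ and $d_k:=-Q_kg_k$, where

$$
Q_k:=I+\frac{d_{k-1}y_{k-1}^T}{g_{k-1}^Td_{k-1}}-t_k\frac{y_{k-1}d_{k-1}^T}{g_{k-1}^Td_{k-1}}. \tag{1}
$$

The choice $t_k=0$ gives the Liu-Storey (LS) method [9]. The choice $t_k=1$ gives their method N3TCG, whose directions coincide with those of Zhang, Zhou and Li [14]. Their method MN3TCG derives $t_k$ from the eigenvalues of $A_k:=(Q_k+Q_k^T)/2$, with the aim of securing descent. Babaie-Kafaki and Ghanbari [2] used a similar analysis for other three-term methods.

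In [10], $Q_k$ is interpreted as an approximate inverse Hessian. A standard test of an approximation $Q$ to $H^{-1}$ is the spectrum of $QH$, and the eigenvalues of $A_k$ do not determine it. For N3TCG, $A_k$ is simply the identity. Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, and let $\nu_1,\dots,\nu_n$ be those of $QH$, ordered by increasing real part. Then $\operatorname{Re}\nu_1$ is the decay rate of the flow $\dot x=-QHx$. Our question is the following.

*How large can $\operatorname{Re}\nu_1$ be for a matrix of the form (1), and how does the descent requirement $A_k\succeq0$ affect the answer?*

For a symmetric rank-two update, interlacing gives $\nu_1\le\lambda_3$ [5]. Without symmetry, a rank-one update can produce any self-conjugate spectrum when the $\lambda_i$ are distinct. This is pole placement [13].

If $Q-I$ is skew-symmetric, the real parts of the $\nu_i$ are majorized by the $\lambda_i$ [3], and $\operatorname{Re}\nu_1\le\operatorname{tr}(H)/n$. This value is attained when the rank of $Q-I$ is unrestricted, as shown in work on non-reversible diffusions; see Hwang, Hwang-Ma and Sheu [6] and Lelièvre, Nier and Pavliotis [8]. The inequalities of Krein and Matsaev [4] control the symmetric part of a quasinilpotent operator by a norm of its skew part. Kozhan and Tyaglov [7] solved spectral problems for certain low-rank non-Hermitian perturbations of Jacobi matrices. We know of no earlier inequality of interlacing type for $\operatorname{Re}\nu_j$ that uses only low rank and positivity of the symmetric part.

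We prove such inequalities. For every $t_k$ with $A_k\succeq0$, Theorem 3 gives

$$
\operatorname{Re}\nu_1\le\tfrac94\lambda_3. \tag{2}
$$

Theorem 4 shows that $\frac94$ is optimal already for N3TCG. Thus a skew-symmetric update can pass the interlacing barrier, but only by a bounded factor. Theorem 2 treats all the $\nu_j$ and updates of any rank, and Theorem 1 determines all the spectra available to N3TCG.

These results concern one matrix $Q_k$ at a time. They do not give the rate of the iteration in which $Q_k$ changes at every step. In the extremal examples $y_{k-1}$ is not parallel to $Hd_{k-1}$, so they correspond to non-quadratic objectives (Remarks 3 and 5).

Section 2 describes the attainable spectra. Section 3 proves the bounds, Section 4 constructs extremal examples, and Section 5 concludes.

**Remark 1.** We use the following standard facts [5, 11]. Here $\lambda_i(B)$ is the $i$th smallest eigenvalue of a Hermitian matrix $B$, $\operatorname{Sym}T:=(T+T^T)/2$, and $J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

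(a) If $E$ is Hermitian with at most $r$ positive eigenvalues, then $\lambda_i(B+E)\le\lambda_{i+r}(B)$. If $B'$ is the compression of $B$ to a subspace of codimension $r$, then $\lambda_i(B)\le\lambda_i(B')\le\lambda_{i+r}(B)$.

(b) Every eigenvalue of a real matrix $T$ has real part at least $\lambda_1(\operatorname{Sym}T)$.

(c) If $X=X^T$ has order two, then $\det(X+\tau J)=\det X+\tau^2$. If $B$ is invertible, then $\det(B+VGV^T)=\det B\,\det(I+GV^TB^{-1}V)$.

(d) A continuous function that is subharmonic outside a discrete set is subharmonic. If a bounded subharmonic function on a half-plane has upper limit at most $M$ at all but finitely many points of the boundary line, then it is at most $M$ everywhere.

## 2 Motivation and Properties

We fix $k$ and write $Q,A,t$ for $Q_k,A_k,t_k$, and $g,d,y$ for $g_{k-1},d_{k-1},y_{k-1}$. Let $H$ be symmetric positive definite and put $p(z):=\det(H-zI)$. The matrix $QH$ is similar to

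$$
T:=H^{1/2}QH^{1/2},\qquad\text{with}\qquad \operatorname{Sym}T=H^{1/2}AH^{1/2}. \tag{3}
$$

**Remark 2.** The matrix $A$ has $n-2$ eigenvalues equal to $1$, and the other two are

$$
1-\frac{t-1}{2g^Td}\big(d^Ty\pm\|d\|\|y\|\big). \tag{4}
$$

The corresponding formulas in [10] have $\|y\|/\|g\|$ in place of $\|d\|\|y\|/|g^Td|$. For MN3TCG we therefore treat $A\succeq0$ as a hypothesis on $t$, which can be checked from (4). For N3TCG it always holds.

**Remark 3.** For $t=1$, the matrices (1) are exactly the matrices $I+S$ with $S$ skew-symmetric of rank at most two. Indeed, a nonzero such $S$ can be written as $yd^T-dy^T$ with $\|d\|=1$, and we take $g=-d$. Now let $x_1:=x_0+d$, and take any smooth $f$ with

$$
\nabla f(x_0)=-d,\quad \nabla f(x_1)=y-d,\quad \nabla^2f(x_1)=H,\quad f(x_1)\le f(x_0)-1.
$$

The unit step satisfies the Armijo condition, and N3TCG produces $Q_1=I+S$.

**Remark 4.** Some hypothesis on $A$ is needed in (2). Suppose that the $\lambda_i$ are distinct, with orthonormal eigenvectors $e_i$. Let $q$ be any real polynomial with leading term $(-z)^n$, and write $q/p=1+\sum_iw_i/(\lambda_i-z)$. For $u:=\sum e_i$ and $v:=\sum w_ie_i$, we have $\det(H+uv^T-zI)=q(z)$. Hence the LS matrix $Q=I+H^{-1/2}uv^TH^{-1/2}$ realizes $q$. This is the usual pole placement argument.

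For N3TCG the attainable spectra are much more restricted. The factorization in the next proof is a rational case of the exponential representation of Aronszajn and Donoghue [1].

**Theorem 1.** Let $q$ be a real polynomial. There is a real skew-symmetric $S$ of rank at most two with $\det((I+S)H-zI)=q(z)$ if and only if both of the following hold:

(i) $\deg(q-p)\le n-2$;

(ii) $p-\eta(q-p)$ has only real zeros for every $\eta>0$.

**Proof.** By (3), we must describe the characteristic polynomials of $H+K$, where $K=uv^T-vu^T$ and $u,v\in\mathbb R^n$. Put $V:=[u,v]$ and $R(z):=V^T(H-zI)^{-1}V$. Remark 1(c) gives

$$
\det(H+\tau K-zI)=p(z)\big(1+\tau^2\det R(z)\big). \tag{5}
$$

If $q$ is realized, then $q-p=p\det R$, which gives (i). For $\tau=\mathrm i\sqrt\eta$ the matrix $H+\tau K$ is Hermitian, which gives (ii).

Conversely, assume (i) and (ii). If $q=p$, take $K=0$. Otherwise let $F:=(q-p)/p$. By (ii), $F$ takes no positive real value in the upper half-plane. Since $F$ is an open map, it has no zero there either. Thus all its zeros and poles are real, and it has a continuous argument in the upper half-plane with values in $(0,2\pi)$.

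Away from the zeros and poles, the boundary value of this argument is $\pi\chi(x)$, where $\chi(x)\in\{0,1,2\}$. As $x$ increases, $\chi$ rises by the order of each pole and falls by the order of each zero. By (i), its net increase is at least two. Hence $\chi=0$ far to the left and $\chi=2$ far to the right. In particular, $F(z)\sim\gamma z^{-2}$ at infinity, with $\gamma>0$.

For $j=1,2$, let $U_j$ and $D_j$ be the sets of upward and downward jumps of the indicator of $\{\chi\ge j\}$. These points alternate, beginning and ending in $U_j$. Therefore

$$
F_j(z):=\sqrt\gamma\,\frac{\prod_{x\in D_j}(x-z)}{\prod_{x\in U_j}(x-z)}=\sum_{x\in U_j}\frac{w_{j,x}}{x-z},\qquad w_{j,x}>0.
$$

The two indicators sum to $\chi$ and never jump in opposite directions. So $F=F_1F_2$, and $U_1,U_2$ together list the poles of $F$ with multiplicity. We can therefore choose an orthonormal family $\{e_{j,x}:j=1,2,\ x\in U_j\}$ with $He_{j,x}=xe_{j,x}$. Put

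$$
u:=\sum_{x\in U_1}\sqrt{w_{1,x}}\,e_{1,x},\qquad v:=\sum_{x\in U_2}\sqrt{w_{2,x}}\,e_{2,x}.
$$

Then $R=\operatorname{diag}(F_1,F_2)$, and (5) with $\tau=1$ gives $q$. □

**Example 1.** Let $H=\operatorname{diag}(1,1,3,11)$ and $q(z)=(4-z)^4$. Then

$$
q-p=34(z-1)^2-108(z-1)+81.
$$

For $\eta>0$, the quartic $p-\eta(q-p)$ is negative at $1$ and $3$, and positive at $5/2$ and near $\pm\infty$. So it has four real zeros. By Theorem 1, some N3TCG matrix moves all the eigenvalues to $4$, although $\lambda_3=3$. No symmetric rank-two update can do this.

**Remark 5.** If $y$ is a multiple of $Hd$, as for a quadratic objective, then $\operatorname{Re}\nu_1\le\lambda_3$ for every $t$. In this case $T=H+\eta(uu^TH-tHuu^T)$, with $u=H^{1/2}d$ and $\eta\in\mathbb R$. In a suitable orthonormal basis beginning with $u/\|u\|$,

$$
T=\begin{bmatrix}*&c_1w^T\\c_2w&\operatorname{diag}(\mu_1,\dots,\mu_{n-1})\end{bmatrix},
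$$

where $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of the compression of $H$ to $u^\perp$. The values

$$
\det(T-\mu_iI)=-c_1c_2w_i^2\prod_{j\ne i}(\mu_j-\mu_i),\qquad i=1,2,
$$

have nonpositive product. Hence $T$ has an eigenvalue in $[\mu_1,\mu_2]$, and $\mu_2\le\lambda_3$.

## 3 Eigenvalue and Convergence Analysis

In this section $Q$ is a real matrix of order $n$, $A:=\operatorname{Sym}Q$, and $T$ is given by (3). We make two assumptions.

**Assumption 3.1** The matrix $H$ is symmetric positive definite.

**Assumption 3.2** There is $\xi\in[0,1]$ such that $A\succeq\xi I$.

For integers $0<r<l<m$, define

$$
C(m,l,r):=\frac{\sin^2\big(l\pi/(2m)\big)}{\sin^2\big((l-r)\pi/(2m)\big)}. \tag{6}
$$

Since $\sin x/x$ decreases on $(0,\pi/2)$,

$$
1<C(m,l,r)<\Big(\frac l{l-r}\Big)^2=\lim_{m'\to\infty}C(m',l,r). \tag{7}
$$

We will embed $T$ in an analytic family that is Hermitian on the imaginary axis, where interlacing applies. The maximum principle then carries the information back to $T$. The use of subharmonicity for spectra of analytic families goes back to Vesentini [12]. The sharp constants come from the following test function.

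**Lemma 1.** Let $a<b$, $0<s<1$ and $c:=a+(b-a)/s^2$. There is a bounded, continuous, subharmonic function $\Phi\le s$ on $\mathbb C\setminus(-\infty,a]$ with the following properties.

(i) $\Phi=s-1$ on $(a,b]$, $\Phi=0$ on $[c,\infty)$, and $\Phi$ is strictly increasing on $[b,c]$.

(ii) $\Phi(z)\ge\Phi(\operatorname{Re}z)$ whenever $\operatorname{Re}z>a$.

(iii) For $b<x<c$ and $\zeta=\sqrt{(c-x)/(x-b)}$, we have $\Phi(x)=\frac2\pi\big(s\arctan\zeta-\arctan(s\zeta)\big)$.

**Proof.** Let $D:=\mathbb C\setminus((-\infty,b]\cup[c,\infty))$. The principal root $\zeta(z):=\sqrt{(c-z)/(z-b)}$ maps $D$ onto the right half-plane. Define

$$
\Psi:=\frac2\pi\big(s\arctan\zeta-\arctan(s\zeta)\big),\qquad \Phi:=\operatorname{Re}\Psi.
$$

Then $\Phi$ is harmonic on $D$, satisfies (iii), and obeys $\Phi(\bar z)=\Phi(z)$.

In the right half-plane, $0<\operatorname{Re}\arctan\zeta<\pi/2$, so $-1<\Phi<s$. On the imaginary axis, $\operatorname{Re}\arctan\zeta$ has boundary value $0$ for $|\zeta|<1$. It has boundary value $\pi/2$ for $|\zeta|>1$, including infinity. Points of $[c,\infty)$ correspond to $|\zeta|<1$, and points of $(a,b]$ to $|\zeta|>1/s$. Thus $\Phi$ extends continuously with the values in (i).

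Using

$$
1+\zeta^2=\frac{c-b}{z-b},\qquad 1+s^2\zeta^2=\frac{(c-b)(z-a)}{(c-a)(z-b)},\qquad \zeta'=-\frac{c-b}{2\zeta(z-b)^2},
$$

we obtain

$$
\Psi'(z)=\frac{s\,\zeta(z)}{\pi(z-a)}.
$$

This is positive on $(b,c)$, which completes (i).

If $\operatorname{Im}z>0$ and $\operatorname{Re}z>a$, then $\arg\zeta\in(-\pi/2,0)$ and $\arg(z-a)\in(0,\pi/2)$. The derivative of $\Phi$ in the upward direction is then $-\operatorname{Im}\Psi'>0$. This proves (ii).

By (i) and (ii), every point of $(a,b]\cup(c,\infty)$ is a local minimum of $\Phi$, so the sub-mean inequality holds there. The point $c$ is covered by Remark 1(d). □

**Lemma 2.** Let $j\ge1$, $m:=n-j+1$ and $0<r<l<m$ be integers, and put

$$
\psi:=\frac\pi{2m},\qquad s:=\frac{\tan((l-r)\psi)}{\tan(l\psi)}. \tag{8}
$$

Let $a<b$, and let $T(\tau)$ be a matrix of order $n$ whose entries are rational functions of $\tau$. Assume the following.

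(i) For $\operatorname{Re}\tau>0$, $T(\tau)$ has no pole and no eigenvalue in $(-\infty,a]$.

(ii) For all but finitely many real $\sigma$, $T(\mathrm i\sigma)$ is Hermitian and

$$
N_\sigma(a)-(1-s)N_\sigma(b)\le r-(1-s)(l+j-1), \tag{9}
$$

where $N_\sigma(x)$ counts the eigenvalues of $T(\mathrm i\sigma)$ in $(-\infty,x]$.

(iii) The eigenvalues $\nu_1,\dots,\nu_n$ of $T(1)$, ordered by increasing real part, satisfy $\operatorname{Re}\nu_1>a$.

Then $\operatorname{Re}\nu_j\le a+C(m,l,r)(b-a)$.

**Proof.** Take $\Phi$ and $c$ from Lemma 1. For $\operatorname{Re}\tau>0$, let $u(\tau)$ be the sum of $\Phi$ over the eigenvalues of $T(\tau)$, counted with multiplicity. By (i), $u$ is well defined, bounded and continuous. Outside a discrete set, the eigenvalues are locally holomorphic in $\tau$. Hence $u$ is subharmonic by Remark 1(d).

Let $\tau\to\mathrm i\sigma$, with $\sigma$ as in (ii). In the upper limit, an eigenvalue contributes at most $s$ if it tends to a point of $(-\infty,a]$. It contributes $s-1$ if it tends to a point of $(a,b]$, and at most $0$ otherwise. Therefore

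$$
\limsup_{\tau\to\mathrm i\sigma}u(\tau)\le sN_\sigma(a)-(1-s)\big(N_\sigma(b)-N_\sigma(a)\big)=N_\sigma(a)-(1-s)N_\sigma(b).
$$

By (9) and Remark 1(d), $u(1)\le r-(1-s)(l+j-1)$. On the other hand, (iii) and Lemma 1 give

$$
u(1)\ge\sum_{i=1}^n\Phi(\operatorname{Re}\nu_i)\ge-(j-1)(1-s)+m\,\Phi(\operatorname{Re}\nu_j).
$$

Consequently,

$$
m\,\Phi(\operatorname{Re}\nu_j)\le r-(1-s)l. \tag{10}
$$

Now let $x^*:=c\cos^2(l\psi)+b\sin^2(l\psi)\in(b,c)$. At this point $\zeta=\tan(l\psi)$ and $s\zeta=\tan((l-r)\psi)$. Thus $m\Phi(x^*)=sl-(l-r)$, which is the right side of (10). Lemma 1(i) yields $\operatorname{Re}\nu_j\le x^*$. Finally,

$$
\frac{x^*-a}{b-a}=\frac{\cos^2(l\psi)}{s^2}+\sin^2(l\psi)=C(m,l,r).\qquad\square
$$

We first apply Lemma 2 to matrices for which there is a subspace $W\subset\mathbb R^n$ of codimension $r\ge1$ such that

$$
w^TQw'=w^Tw',\qquad\forall w,w'\in W. \tag{11}
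$$

This holds if $\operatorname{rank}(Q-I)\le r$. It also holds if $Q-I$ is skew-symmetric of rank $2r$, since then $Q-I=\sum_{i=1}^r(u_iv_i^T-v_iu_i^T)$ and we may take $W=\{u_1,\dots,u_r\}^\perp$. The matrices (1) satisfy (11) with $r=1$ and $W=d^\perp$.

**Theorem 2.** Suppose that Assumptions 3.1 and 3.2 and condition (11) hold. Let $j\ge1$ and $l>r$ be integers with $j+l+r-1\le n$. Then

$$
\operatorname{Re}\nu_j\le\xi\lambda_1+C(n-j+1,l,r)\,(\lambda_{j+l+r-1}-\xi\lambda_1). \tag{12}
$$

In particular, $\operatorname{Re}\nu_j\le4\lambda_{j+3r-1}$ whenever $j+3r-1\le n$.

**Proof.** Write $T=B+K$, with $B$ symmetric and $K$ skew-symmetric, and put $T(\tau):=B+\tau K$. By (3), $B\succeq\xi\lambda_1I$. Fix $a<\xi\lambda_1$ and let $b:=\lambda_{j+l+r-1}$.

For $x\le a$, the matrix $B-xI$ is positive definite. So $T(\tau)-xI$ is congruent to $I+\tau\widetilde K$, with $\widetilde K$ real and skew-symmetric. This matrix is nonsingular for $\operatorname{Re}\tau>0$, which gives condition (i) of Lemma 2. Condition (iii) follows from Remark 1(b).

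By (11), the bilinear forms of $B$ and $H$ agree on $H^{-1/2}W$, and that of $K$ vanishes there. Hence the Hermitian matrices $T(\mathrm i\sigma)$ and $H$ have the same compression to the complexification of this subspace. Remark 1(a) gives

$$
\lambda_{r+1}(T(\mathrm i\sigma))\ge\lambda_1>a,\qquad \lambda_{j+l-1}(T(\mathrm i\sigma))\le b.
$$

Thus $N_\sigma(a)\le r$ and $N_\sigma(b)\ge j+l-1$, so (9) holds. Apply Lemma 2 and let $a\uparrow\xi\lambda_1$ to obtain (12). The last assertion follows from (7) with $l=2r$. □

For example, let $Q-I$ be skew-symmetric of rank $2r$, and suppose that $Q$ attains the optimal rate $\operatorname{tr}(H)/n$ of [6, 8]. Then fewer than $3r$ eigenvalues of $H$ lie below one quarter of their mean. For $\lambda_i=i$, the rank must therefore grow linearly with $n$.

The matrices (1) have more structure than (11). They are of the form

$$
Q=I+YGY^T,\qquad Y\in\mathbb R^{n\times2},\quad G\in\mathbb R^{2\times2}, \tag{13}
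$$

with $Y=[d,y]$. For such matrices, a parity argument lowers the constant for $\nu_1$ from $4$ to $\frac94$.

**Theorem 3.** Suppose that Assumptions 3.1 and 3.2 hold and that $Q$ has the form (13). For every odd $l$ with $3\le l\le n-2$,

$$
\operatorname{Re}\nu_1\le\xi\lambda_1+\frac{\sin^2\big(l\pi/(2n)\big)}{\sin^2\big((l-1)\pi/(2n)\big)}\,(\lambda_l-\xi\lambda_1). \tag{14}
$$

Moreover, for every $n\ge3$,

$$
\operatorname{Re}\nu_1\le\tfrac94\lambda_3-\tfrac54\xi\lambda_1. \tag{15}
$$

**Proof.** Fix $a<a_0<\xi\lambda_1$. Let $V\in\mathbb R^{n\times2}$ have orthonormal columns whose span contains the range of $H^{1/2}Y$. In an orthonormal basis beginning with these columns, $T$ and $H$ differ only in the leading block of order two. In this basis, define

$$
B:=\begin{bmatrix}a_0I+H_{12}(H_{22}-a_0I)^{-1}H_{21}&H_{12}\\H_{21}&H_{22}\end{bmatrix}.
$$

Both $H-a_0I$ and $\operatorname{Sym}T-a_0I$ are positive definite. Taking Schur complements, we obtain

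$$
a_0I\preceq B\preceq H,\qquad T=B+V\Theta V^T,\qquad \operatorname{Sym}\Theta\succ0,
$$

for a real matrix $\Theta$ of order two. Let $b:=\lambda_l(B)$, so that $a<b\le\lambda_l$. If $\operatorname{Re}\nu_1\le b$, then (14) is immediate. We may thus assume that $\operatorname{Re}\nu_1>b$, which implies $\det(T-bI)>0$.

Write $\Theta^{-1}=X+\delta J$, where $\delta\in\mathbb R$ and $X=\Theta^{-1}(\operatorname{Sym}\Theta)\Theta^{-T}\succ0$. Put

$$
T(\tau):=B+V(X+\tau\delta J)^{-1}V^T,\qquad \Delta(\tau):=\det X+\tau^2\delta^2.
$$

Then $T(1)=T$, and $T(\tau)$ has no pole for $\operatorname{Re}\tau>0$. With $R(z):=V^T(B-zI)^{-1}V$, Remark 1(c) gives

$$
\Delta(\tau)\det(T(\tau)-zI)=\det(B-zI)\big[\det(X+R(z))+\tau^2\delta^2\big]. \tag{16}
$$

For real $z\le a$ we have $X+R(z)\succ0$, so the right side does not vanish when $\operatorname{Re}\tau>0$. Thus conditions (i) and (iii) of Lemma 2 hold.

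Subtracting from (16) its value at $\tau=1$, we get

$$
\Delta(\tau)\det(T(\tau)-zI)=\Delta(1)\det(T-zI)+(\tau^2-1)\delta^2\det(B-zI).
$$

Both sides are polynomials in $z$, so we may put $z=b$. Since $\det(B-bI)=0$,

$$
\Delta(\tau)\det(T(\tau)-bI)=\Delta(1)\det(T-bI)>0. \tag{17}
$$

We now verify (9) with $j=r=1$ and $m=n$. Its right side is $1-(1-s)l$. The matrix $X+\mathrm i\sigma\delta J$ is Hermitian, with positive trace and determinant $\Delta(\mathrm i\sigma)$. Apart from at most two values of $\sigma$, there are two cases.

Case (i): $\Delta(\mathrm i\sigma)<0$. Then $T(\mathrm i\sigma)-B$ has one positive and one negative eigenvalue. Remark 1(a) gives $N_\sigma(a)\le1$ and $N_\sigma(b)\ge l-1$. By (17), $\det(T(\mathrm i\sigma)-bI)<0$, so $N_\sigma(b)$ is odd. Since $l-1$ is even, $N_\sigma(b)\ge l$, and (9) follows.

Case (ii): $\Delta(\mathrm i\sigma)>0$. Then $T(\mathrm i\sigma)-B$ is positive semidefinite of rank two. Hence $N_\sigma(a)=0$ and $N_\sigma(b)\ge l-2$, and (9) follows provided that $1-s\le\frac12$. By (8),

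$$
1-s=\frac{2\sin\psi}{\sin((2l-1)\psi)+\sin\psi}.
$$

As $3\le l\le n-2$, we have $\psi\le\pi/10$ and $5\psi\le(2l-1)\psi\le\pi-5\psi$. Therefore

$$
\sin((2l-1)\psi)\ge\sin5\psi=(1+2\cos2\psi+2\cos4\psi)\sin\psi\ge3\sin\psi,
$$

which gives $1-s\le\frac12$.

Lemma 2 now yields $\operatorname{Re}\nu_1\le a+C(n,l,1)(\lambda_l-a)$. Letting $a\uparrow\xi\lambda_1$ proves (14).

For (15), replace $H$ by $H\oplus\Lambda I_2$ and $Q$ by $Q\oplus I_2$. For large $\Lambda$, this leaves $\lambda_1$, $\lambda_3$ and $\operatorname{Re}\nu_1$ unchanged. Now apply (14) with $l=3$ and use (7). □

These bounds limit the convergence rate when $Q$ is held fixed as a preconditioner.

**Corollary 1.** Suppose that Assumptions 3.1 and 3.2 hold. For every $\alpha>0$, the spectral radius $\varrho$ of $I-\alpha QH$ is at least $(\kappa-1)/(\kappa+1)$, where we may take

$$
\kappa=\frac{16}{81}\frac{\lambda_{n-2}}{\lambda_3}\quad\text{if }Q\text{ has the form (13)},
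$$

$$
\kappa=\frac1{16}\frac{\lambda_{n-3r+1}}{\lambda_{3r}}\quad\text{if }\operatorname{rank}(Q-I)\le r\text{ and }3\le3r\le n.
$$

**Proof.** We may assume that $\varrho<1$. Then $Q$ is invertible, and $|1-\alpha\nu_i|\le\varrho$ implies

$$
\operatorname{Re}\nu_i\ge\frac{1-\varrho}\alpha,\qquad \operatorname{Re}\frac1{\nu_i}\ge\frac\alpha{1+\varrho}.
$$

The numbers $1/\nu_i$ are the eigenvalues of $Q^{-1}H^{-1}$, and $\operatorname{Sym}(Q^{-1})=Q^{-1}AQ^{-T}\succeq0$. Inversion preserves both the form (13) and the rank of $Q-I$. In the first case, apply (15) with $\xi=0$ to $(Q,H)$ and to $(Q^{-1},H^{-1})$. This gives

$$
\frac{1-\varrho}\alpha\le\frac94\lambda_3,\qquad \frac\alpha{1+\varrho}\le\frac9{4\lambda_{n-2}}.
$$

Multiplying yields $(1-\varrho)/(1+\varrho)\le1/\kappa$. The second case follows in the same way from Theorem 2. □

## 4 Extremal Examples

One family of Toeplitz matrices shows that the constants of Section 3 are optimal. For integers $2\le l<m$, put $\varphi:=l\pi/m$ and define $Z\in\mathbb R^{m\times m}$ by

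$$
Z_{ij}:=\begin{cases}\sin((i-j)\varphi),&i>j,\\0,&i\le j.\end{cases}
$$

This matrix is nilpotent. The entries of $Z-Z^T$ are $\sin((i-j)\varphi)$, so $Z-Z^T$ has rank two. For integers $h$ with $|h|\le m$ and $|h|\ne l$, let

$$
\omega_h:=\frac{\sin\varphi}{2\big(\cos(h\pi/m)-\cos\varphi\big)}.
$$

Then $0<\omega_0<\dots<\omega_{l-1}$, while $\omega_h<0$ for $|h|>l$. Also,

$$
\frac{\omega_{l-1}}{\omega_{l-1}-\omega_0}=\frac{1-\cos\varphi}{1-\cos((l-1)\pi/m)}=C(m,l,1). \tag{18}
$$

**Lemma 3.** (i) The eigenvalues of $\operatorname{Sym}Z$ are the $\omega_h$ with $-m<h\le m$ and $h\equiv l+1\pmod2$.

(ii) There is a hyperplane $W_0\subset\mathbb R^m$ on which the compression of $Z$ is symmetric, with eigenvalues $\omega_h$ for $0\le h<m$, $h\ne l$.

**Proof.** Let $x\in\mathbb R^m$. For $0\le i\le m+1$, define $w_i$ either as $\frac12\sum_j\sin(|i-j|\varphi)x_j$ or as $\sum_{j<i}\sin((i-j)\varphi)x_j$. In both cases,

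$$
w_{i+1}-2\cos\varphi\,w_i+w_{i-1}=\sin\varphi\,x_i,\qquad1\le i\le m. \tag{19}
$$

In the first case, $w_{m+1}=\varepsilon w_1$ and $w_0=\varepsilon w_m$, where $\varepsilon:=(-1)^{l+1}$. Define the orthogonal matrix $P$ by $Px:=(x_2,\dots,x_m,\varepsilon x_1)^T$. Then (19) says that

$$
(P+P^T-2\cos\varphi\,I)\operatorname{Sym}Z=\sin\varphi\,I.
$$

The eigenvalues of $P$ are the roots of $z^m=\varepsilon$, which proves (i).

In the second case, $w_0=w_1=0$. The vectors $v^{(h)}$, $0\le h<m$, with entries $v^{(h)}_i:=\cos((i-\frac12)h\pi/m)$ form the orthogonal discrete cosine basis. The same formula gives $v_0^{(h)}=v_1^{(h)}$. For $h\ne l$ we have

$$
Zv^{(h)}=\omega_h\Big(v^{(h)}-\frac{\cos(h\pi/(2m))}{\cos(\varphi/2)}\,v^{(l)}\Big),
$$

because the right side satisfies (19) with $x=v^{(h)}$ and vanishes at $i=0,1$. Thus (ii) holds with $W_0:=(v^{(l)})^\perp$. □

**Theorem 4.** (i) For every odd $l$ with $3\le l\le n-2$, equality holds in (14), with $\xi=1$, for some $H\succ0$ and some N3TCG matrix $Q$. The supremum of $\operatorname{Re}\nu_1/\lambda_l$ over all $H\succ0$ and all N3TCG matrices of order $n$ is $C(n,l,1)$. In particular, $\frac94$ is the best dimension-free constant in (2).

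(ii) Let $j,l,r$ be as in Theorem 2, and suppose that $r$ divides both $l$ and $n-j+1$. Then the supremum of $\operatorname{Re}\nu_j/\lambda_{j+l+r-1}$ over all pairs $(H,Q)$ covered by that theorem is $C(n-j+1,l,r)$. In particular, $4$ is the best dimension-free constant in Theorem 2, for every $j$ and $r$.

**Proof.** The upper bounds for the suprema are Theorems 2 and 3 with $\xi=0$.

(i) Take $m=n$ and $\gamma>\omega_{l-1}$. Put

$$
H:=\gamma I-\operatorname{Sym}Z,\qquad Q:=H^{-1/2}(\gamma I-Z)H^{-1/2}.
$$

By Lemma 3(i), $\operatorname{Sym}Z$ has exactly $l$ positive eigenvalues, given by $h=0,\pm2,\dots,\pm(l-1)$. Hence

$$
\lambda_1=\gamma-\omega_{l-1}>0,\qquad \lambda_l=\gamma-\omega_0.
$$

The matrix $Q-I$ is skew-symmetric of rank two, so $Q$ is an N3TCG matrix by Remark 3. Every $\nu_i$ equals $\gamma$, and (18) gives equality in (14). As $\gamma\downarrow\omega_{l-1}$, the ratio $\nu_1/\lambda_l$ tends to $C(n,l,1)$. The last assertion follows from (7) with $l=3$.

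(ii) Construct $Z$, $\omega_h$ and $W_0$ for the parameters $l_0:=l/r$ and $m_0:=(n-j+1)/r$. Let $\Pi$ be the orthogonal projector onto $W_0$, and put

$$
T_0:=\omega_{l_0-1}I-Z,\qquad H_0:=\Pi T_0\Pi.
$$

By Lemma 3, $\operatorname{Sym}T_0\succeq0$, and $H_0$ is symmetric positive semidefinite with $\lambda_{l_0+1}(H_0)=\omega_{l_0-1}-\omega_0$. For $\epsilon>0$, define

$$
T:=\big(T_0^{\oplus r}\oplus0_{j-1}\big)+\epsilon I,\qquad H:=\big(H_0^{\oplus r}\oplus0_{j-1}\big)+\epsilon I,\qquad Q:=H^{-1/2}TH^{-1/2}.
$$

Then $A\succ0$, and (11) holds with $W=H^{1/2}(W_0^{\oplus r}\oplus\mathbb R^{j-1})$. Moreover,

$$
\nu_j=\omega_{l_0-1}+\epsilon,\qquad \lambda_{j+l+r-1}=\omega_{l_0-1}-\omega_0+\epsilon.
$$

By (18), their ratio tends to $C(m_0,l_0,1)=C(n-j+1,l,r)$ as $\epsilon\downarrow0$. For the last assertion, take $l=2r$ and let $m_0\to\infty$. □

**Example 2.** Take $n=6$ and $l=3$ in the construction of part (i), and multiply $H$ by two. Its eigenvalues become

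$$
\epsilon,\quad\epsilon,\quad1+\epsilon,\quad3+\epsilon,\quad4+\epsilon,\quad4+\epsilon,
$$

where $\epsilon>0$ is arbitrary. One N3TCG matrix moves all six to $2+\epsilon$. On the quadratic with Hessian $H$, the fixed iteration $x_{i+1}=x_i-Qg_i/(2+\epsilon)$ therefore terminates in at most six steps.

The optimal constants $C(n,3,1)$ for some other dimensions, evaluated from (6), are as follows.

| $n$ | 5 | 6 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $\sup\operatorname{Re}\nu_1/\lambda_3$ | 1.894 | 2 | 2.158 | 2.249 | 9/4 |

## 5 Conclusions

We have determined how far a single three-term LS matrix can lift the bottom of the spectrum of a positive definite Hessian, relative to $\lambda_3$. With no condition on the symmetric part there is no bound. When the symmetric part is positive semidefinite, the bound is $\frac94\lambda_3$ for every value of $t_k$, and N3TCG matrices approach it. For N3TCG, the attainable spectra are characterized by a real-rootedness condition.

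The same method gives an interlacing theorem for non-symmetric updates of any rank with positive semidefinite symmetric part. Its dimension-free constant $4$ is optimal in the class (11). We have not determined the best constants in Theorem 3 for even $l$, or those for the subclass of skew-symmetric updates of rank greater than two.
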